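# Convergence of the Entire Regularization Path in Hilbert Functional Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

With a bounded kernel and a convex Lipschitz loss, a regularized estimate approaches its population counterpart at rate $1/(\lambda\sqrt n)$ for each fixed $\lambda$. We ask what factor is lost when the bound must hold for all $\lambda>0$ at once. For non-negative losses with finite risk at zero, we bound this factor by a truncated Fernique series in the modulus of continuity of the loss derivative. The bound is minimax optimal, up to constants, over the losses with any given normalized concave modulus. The worst-case factor is constant for logistic regression and of order $\sqrt{\ln n}$ for support vector machines. Huber's loss interpolates between the two.

## 1 Introduction

Let $(x_1,y_1),\dots,(x_n,y_n)$ be independent examples from an unknown distribution $D$. Write $E$ for expectation under $D$, $E_n$ for the sample average, and $\|\cdot\|_2$ for the norm of $L_2(D)$. Let $H$ be a separable Hilbert space of measurable functions in which $p(x)=p\cdot q_x$ with $\|q_x\|\le\kappa$.

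Throughout, the loss $L(a,y)\ge0$ is convex and $M$-Lipschitz in $a$, and the risk $R(p)=EL(p(x),y)$ satisfies $R(0)\le B$ for some $0<B<\infty$. We compare the two paths

$$\hat p_\lambda=\arg\min_{p\in H}F_\lambda(p),\qquad F_\lambda(p)=R(p)+\frac\lambda2\|p\|^2, \tag{1}$$

$$\hat p_{n,\lambda}=\arg\min_{p\in H}\Big[E_nL(p(x),y)+\frac\lambda2\|p\|^2\Big]. \tag{2}$$

The letters $c,C,C_1,n_0$ denote positive absolute constants, which we do not optimize.

Zhang [14] proved that $\|\hat p_{n,\lambda}-\hat p_\lambda\|$ is of order at most $\kappa M/(\lambda\sqrt n)$, with an exponential tail, when $\lambda$ is fixed in advance. He applied this one inequality to both Huber's loss and the hinge loss. In practice one often computes the whole path [6] and selects $\lambda$ from the data. Does the same bound hold along the whole path?

We show that the answer separates Zhang's two losses. Let $\omega$ be a modulus of continuity of the loss derivative, normalized as in (5) below. The factor to be paid is at most a constant times

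$$J_n(\omega)=1+\sum_{1\le j\le\ln n}\frac{\omega(e^{-j})}{\sqrt j}. \tag{3}$$

Section 2 proves this, both for the norm and for the regularized risk. Section 3 shows that no estimator does better over the losses with a given normalized concave modulus. Section 4 gives matching bounds for Huber's loss and the hinge loss individually.

## 2 Convergence of the estimated path

For each $\lambda$ there is a measurable subgradient $\alpha_\lambda(x,y)\in\partial L(\hat p_\lambda(x),y)$ such that

$$E\,\alpha_\lambda q_x+\lambda\hat p_\lambda=0 \tag{4}$$

(see [14] and [11, Theorem 5.8]). Conversely, this condition characterizes $\hat p_\lambda$. Define the local oscillation of the derivative by

$$o(a,y;t)=\sup\{|g-g'|:\ g\in\partial L(a,y),\ g'\in\partial L(a',y),\ |a-a'|\le t\}.$$

Let $\omega:(0,1]\to[0,2]$ be any non-decreasing function with

$$\|o(\hat p_\lambda(x),y;tB/M)\|_2\le M\omega(t)\qquad\text{for all }\lambda>0,\ 0<t\le1. \tag{5}$$

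The choice $\omega\equiv2$ is always valid. In the derivation we take $\kappa=M=B=1$. The general case follows on replacing $q_x$ by $q_x/\kappa$, $L(a,y)$ by $L(aB/M,y)/B$, $p$ by $p\kappa M/B$, and $\lambda$ by $\lambda B/(\kappa M)^2$.

The argument of [14] controls the error by the vector $\xi_\lambda=(E_n-E)\alpha_\lambda q_x$. We therefore need to know how fast $\alpha_\lambda$ can change. The useful parameter is the risk $R(\hat p_\lambda)$, which stays in $[0,1]$ however long the path is.

Take two values $\lambda,\mu$, named so that $\|\hat p_\lambda\|\le\|\hat p_\mu\|$, and put

$$b=L(\hat p_\lambda(x),y)-L(\hat p_\mu(x),y)-\alpha_\mu(\hat p_\lambda(x)-\hat p_\mu(x))\ge0 .$$

By (4) and the Cauchy–Schwarz inequality,

$$Eb=R(\hat p_\lambda)-R(\hat p_\mu)+\mu\,\hat p_\mu\cdot(\hat p_\lambda-\hat p_\mu)\le R(\hat p_\lambda)-R(\hat p_\mu).$$

We claim that $|\alpha_\lambda-\alpha_\mu|\le o(\hat p_\lambda(x),y;t)+\min(2,b/t)$. This is immediate if the two predictions are within $t$ of each other. Otherwise, note that $b$ is the integral of $|L'-\alpha_\mu|$ between the two predictions. On the part within distance $t$ of $\hat p_\lambda(x)$, the integrand is at least $|\alpha_\lambda-\alpha_\mu|-o(\hat p_\lambda(x),y;t)$, which proves the claim. Since $E\min(2,b/t)^2\le2Eb/t$, we have:

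**Lemma 2.1** *Let $\kappa=M=B=1$. For all $\lambda,\mu>0$ and $0<t\le1$,*

$$\|\alpha_\lambda-\alpha_\mu\|_2\le\omega(t)+\sqrt{2|R(\hat p_\lambda)-R(\hat p_\mu)|/t}.$$

We combine this with two known concentration inequalities.

**Theorem 2.1 ([13], [1])** *Let $s>0$.*

*(a) If $|g|\le2$, $\|g\|_2\le\nu$ and $\|q_x\|\le1$, then with probability at least $1-2e^{-s}$, $\|(E_n-E)gq_x\|\le C(\nu\sqrt{s/n}+s/n)$.*

*(b) Let $Z=\sup_f(E-E_n)f$ over a separable class of functions with values in $[0,U]$ and variances at most $\nu^2$. Then with probability at least $1-e^{-s}$, $Z\le2EZ+\nu\sqrt{2s/n}+2Us/n$.*

Let $n\ge3$, and let $G$ be a set of at most $n^4$ values of $\lambda$. Let $K$ be the largest integer with $2^K\le\ln n$. For $0\le k\le K$, put $t_k=e^{-2^k}$ and cut $[0,1]$ into $\lceil t_k^{-2}\rceil$ equal intervals. Group the elements of $G$ by the interval containing $R(\hat p_\lambda)$, and let $\pi_k\lambda$ be a representative of the group of $\lambda$. Set $\pi_{K+1}\lambda=\lambda$. By Lemma 2.1,

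$$\|\alpha_\lambda-\alpha_{\pi_k\lambda}\|_2\le\nu_k:=\omega(t_k)+\sqrt{2t_k}.$$

There are at most $\exp(C2^k)$ differences $\alpha_{\pi_{k+1}\lambda}-\alpha_{\pi_k\lambda}$, each of norm at most $2\nu_k$. Theorem 2.1(a), a union bound and integration of the tail give

$$E\max_{\lambda\in G}\|\xi_{\pi_{k+1}\lambda}-\xi_{\pi_k\lambda}\|\le C\big(\nu_k\sqrt{2^k/n}+2^k/n\big).$$

The at most eight values of $\pi_0\lambda$ contribute $C/\sqrt n$. Monotonicity of $\omega$ gives $\sum_{k\le K}2^{k/2}\omega(t_k)\le2J_n$, where $J_n=J_n(\omega)$. Summing over $k$, we get

$$E\max_{\lambda\in G}\|\xi_\lambda\|\le CJ_n/\sqrt n. \tag{6}$$

Next we choose $G$ so that it represents all of $(0,\infty)$. Define

$$\ell_\lambda(a,y)=\lambda[L(a/\lambda,y)-L(0,y)],\qquad\Phi_\lambda(v)=E\ell_\lambda(v(x),y)+\tfrac12\|v\|^2,$$

and let $\hat\Phi_\lambda$ be the empirical version of $\Phi_\lambda$. Their minimizers $v_\lambda=\lambda\hat p_\lambda$ and $\hat v_\lambda=\lambda\hat p_{n,\lambda}$ lie in the unit ball, by (4) and its sample version. The quantity to be bounded is

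$$\Phi_\lambda(\hat v_\lambda)-\Phi_\lambda(v_\lambda)=\lambda[F_\lambda(\hat p_{n,\lambda})-F_\lambda(\hat p_\lambda)].$$

Fix $0<\eta<1$ and put $u=\ln(3/\eta)$. We aim for the bound $C(J_n^2+u)/n$. The quantity never exceeds $5/2$, so we may assume $n\ge\max(3,u)$.

By convexity, $\ell_\lambda$ is non-increasing in $\lambda$, and so is $\phi_\lambda(y)=\int_{-1}^1\ell_\lambda(a,y)\,da\in[0,1]$. For $\mu<\lambda$, the function $\ell_\mu-\ell_\lambda$ is non-negative, is 2-Lipschitz in $a$, and vanishes at $a=0$. Averaging it over an interval of length $1/n$ with endpoint $a$ shows that

$$0\le\ell_\mu(a,y)-\ell_\lambda(a,y)\le\frac1n+\min\{2,\ n(\phi_\mu(y)-\phi_\lambda(y))\}\qquad(|a|\le1).$$

Cut $[0,1]$ into $n^4$ equal intervals, and group the values of $\lambda$ by the interval containing $E\phi_\lambda$. Let $G$ contain one value from each group. For a group $\Lambda$, put

$$\Delta(y)=\min\Big\{2,\ n\Big(\sup_{\lambda\in\Lambda}\phi_\lambda(y)-\inf_{\lambda\in\Lambda}\phi_\lambda(y)\Big)\Big\}.$$

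Monotone convergence gives $E\Delta\le n^{-3}$, and hence $En^{\Delta}\le1+1/(2n)$. By Markov's inequality, $P(\sum_i\Delta(y_i)>5+u)\le e^{1/2}n^{-5-u}$. Take a union bound over the groups. With probability at least $1-e^{-u}$, every $\lambda$ and its representative $\mu\in G$ satisfy

$$|\hat\Phi_\lambda-\hat\Phi_\mu|\le7u/n,\qquad|\Phi_\lambda-\Phi_\mu|\le2/n\qquad\text{on the unit ball.} \tag{7}$$

It remains to treat the non-linear part of the loss. For $\mu\in G$ and $h\in H$, let

$$b_h=\ell_\mu(v_\mu(x)+h(x),y)-\ell_\mu(v_\mu(x),y)-\alpha_\mu h(x).$$

Then $0\le b_h\le2|h(x)|$, and (4) gives

$$\begin{aligned}
\Phi_\mu(v_\mu+h)-\Phi_\mu(v_\mu)&=Eb_h+\tfrac12\|h\|^2=:Q_\mu(h),\\
\hat\Phi_\mu(v_\mu+h)-\hat\Phi_\mu(v_\mu)&=Q_\mu(h)+\xi_\mu\cdot h-(E-E_n)b_h .
\end{aligned}\tag{8}$$

For $r>0$, let $Z_\mu$ be the supremum of $(E-E_n)b_h$ over the set $Q_\mu(h)\le r^2/2$. On this set $\|h\|\le r$, $b_h\le2r$ and $Eb_h^2\le r^3$. Since $b_h$ is a 2-Lipschitz function of $h(x)$, symmetrization and contraction [7] give $EZ_\mu\le4r/\sqrt n$.

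Apply Theorem 2.1(b) with $s=u+4\ln n$, and use $\sqrt{2r^3s/n}\le r^2/8+4rs/n$. With probability at least $1-e^{-u}$,

$$\max_{\mu\in G}Z_\mu\le r^2/8+8r/\sqrt n+8rs/n .$$

The small variance makes this union bound harmless, since $s/n\le5\sqrt{u/n}$. By (6) and the bounded differences inequality, with probability at least $1-e^{-u}$ we also have $\max_G\|\xi_\mu\|\le(CJ_n+\sqrt{2u})/\sqrt n$. On these events,

$$Z_\mu+r\|\xi_\mu\|\le r^2/8+C_1r(J_n+\sqrt u)/\sqrt n\qquad(\mu\in G),$$

where we may take $C_1\ge1$.

Choose $r=8C_1(J_n+\sqrt u)/\sqrt n$. The second line of (8) is then at least $r^2/4>14u/n$ whenever $Q_\mu(h)=r^2/2$. By convexity, the same holds whenever $Q_\mu(h)>r^2/2$.

On the other hand, (7) and the optimality of $\hat v_\lambda$ give $\hat\Phi_\mu(\hat v_\lambda)\le\hat\Phi_\mu(v_\mu)+14u/n$. Hence $Q_\mu(\hat v_\lambda-v_\mu)<r^2/2$. Using (7) once more, $\Phi_\lambda(\hat v_\lambda)-\Phi_\lambda(v_\lambda)\le r^2/2+4/n$. Together with the strong convexity of $F_\lambda$, this proves the upper bound.

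**Theorem 2.2** *Under the assumptions of Section 1 and condition (5), with probability at least $1-\eta$, simultaneously for all $\lambda>0$,*

$$\frac\lambda2\|\hat p_{n,\lambda}-\hat p_\lambda\|^2\le F_\lambda(\hat p_{n,\lambda})-F_\lambda(\hat p_\lambda)\le C\,\frac{\kappa^2M^2}{\lambda n}\Big(J_n(\omega)^2+\ln\frac1\eta\Big).$$

For fixed $\lambda$, the risk bound with $J_n$ replaced by 1 is due to Sridharan, Srebro and Shalev-Shwartz [10], whose localization we have followed. Stability bounds, including the recent logarithm-free ones [9], also require the parameter to be fixed in advance.

The usual way to cover many values of $\lambda$ is a union bound over a grid, as in [11, Section 6.5]. It costs a factor $\sqrt{\ln n}$ in the norm, which corresponds to $\omega\equiv2$ above. If $L'$ is $\beta$-Lipschitz, one can instead apply uniform convergence of gradients [3] on the ball of radius $\sqrt{2B/\lambda}$. That costs a factor of order $1+\beta\kappa\sqrt{B/\lambda}/M$, which diverges as $\lambda\to0$. In Theorem 2.2 we may take $\omega(t)=\min(2,\beta Bt/M^2)$, and then

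$$J_n(\omega)^2\le C\ln\big(e+\min(n,\ \beta B/M^2)\big). \tag{9}$$

Thus a fixed smooth loss pays only a constant factor over all of $(0,\infty)$.

## 3 Optimality of the rate

In this section, $\omega:[0,\infty)\to[0,1]$ is non-decreasing and concave, with $\omega(0)=0$ and $\omega(1)=1$. A jump at zero is allowed. We call such a function a *normalized concave modulus*. It is subadditive, is continuous on $(0,\infty)$, and satisfies $\omega(t)\ge\min(t,1)$.

We build a path that counts in binary. As $\lambda$ varies, "driver" examples move the predictions on "signal" examples through all $2^d$ sign patterns. Estimating the path then requires estimating $d$ small biases at once. Paths with exponentially many patterns are known from the study of path-following algorithms [4]. Here the patterns must also survive perturbations of the size of the sampling error.

Fix $d\ge1$ with $4^{22(d+1)}\le n$. For $1\le j\le d$ let $\delta_j=4^{-j-1}$, and put $t_*=\delta_d^{10}$. Divide the indices into the consecutive blocks

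$$I_k=\{j:\ 2^{-k}<\omega(\delta_j^{10})\le2^{1-k}\},\qquad k\ge1.$$

From now on $k$ ranges over the non-empty blocks, and

$$d_k=|I_k|,\qquad t_k=\min_{j\in I_k}\delta_j^{10},\qquad h_k=2^{-k-2},\qquad\tau_k=\tfrac13\sqrt{d_k/n}.$$

Note that $4h_k\le\omega(t_k)$ and $\sum_k\tau_k\le d/\sqrt n\le t_*/4$.

Let $H$ consist of the linear functions on the unit ball of $\mathbb R^{2d+1}$, with orthonormal basis $e_0,e_j^+,e_j^-$. For $\theta\in\{\pm1\}^d$, the distribution $D_\theta$ draws its input as follows.

- Each driver $q=e_j^\pm$ has probability $\delta_j$.
- With probability $1/2$ we draw a signal. Choose independently a uniform $j_k\in I_k$ and a fair sign $s_k$ for each $k$. Then choose a sign $\varepsilon$ with conditional mean $\sum_k\tau_ks_k\theta_{j_k}$, and set
$$q=\frac\varepsilon2e_0+\sum_k\frac{s_kt_k}{2\delta_{j_k}^5}\,(e_{j_k}^+-e_{j_k}^-).$$
- The remaining probability goes to $q=0$.

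All these vectors have norm at most one. Each driver has its own label, and the other inputs share one further label.

For $\sigma\in\{\pm1\}^d$, put $\gamma=\sum_j4^{-j}\sigma_j\in(-\frac13,\frac13)$ and $\lambda_\sigma=1/(1+\gamma)\in(\frac34,\frac32)$. We want the solution at $\lambda_\sigma$ to have the coordinates

$$p_j^\pm=\delta_j(1+\gamma)\big(\tfrac12-\delta_j^2\gamma\big)\pm\delta_j^5\sigma_j,\qquad p_0=-\frac{1+\gamma}4\sum_k\frac{h_k\tau_k}{d_k}\sum_{j\in I_k}\sigma_j\theta_j. \tag{10}$$

Its value on a signal is then within $t_*/4$ of $\sum_kt_k\zeta_k$, where $\zeta_k=s_k\sigma_{j_k}$. We prescribe the following slopes for the loss. None of them depends on $\theta$.

- For the signal label and every sign vector $\zeta$, the slope is $\sum_kh_k\zeta_k$ on the interval of radius $t_*/4$ around $\sum_kt_k\zeta_k$.
- For the driver $e_j^\pm$ with $j\in I_k$, and for every $\sigma$, the slope at $p_j^\pm$ is
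$$g_j^\pm=-\tfrac12+\delta_j^2\gamma\mp(\lambda_\sigma\delta_j^4+f_j)\sigma_j,\qquad f_j=\frac{h_kt_k}{4d_k\delta_j^6}\le\delta_j^4 .$$

With these slopes, (10) satisfies (4). Along $e_j^\pm$, the signals contribute $\pm\delta_jf_j\sigma_j$ and the driver contributes $\delta_jg_j^\pm$, and these sum to $-\lambda_\sigma p_j^\pm$. Along $e_0$, the signals contribute $\frac14\sum_kh_k\tau_kE\sigma_{j_k}\theta_{j_k}=-\lambda_\sigma p_0$.

We must check that the slopes come from a convex loss with modulus $\omega$. We first show that, for each label, the prescribed slope $g(z)$ at location $z$ obeys

$$0\le g(z)-g(z')\le\omega(z-z')\qquad(z>z'). \tag{11}$$

For the signal label, suppose that $\zeta$ and $\zeta'$ first differ at $k$, with $\zeta_k=1$. The $t_k$ decrease by a factor of at least $4^{10}$ from one block to the next. So the interval of $\zeta$ lies to the right of that of $\zeta'$, at distance at least $t_k$. The $h_k$ decrease by a factor of at least two, so the slopes differ by an amount in $[0,4h_k]$. This gives (11).

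For a driver, compare two sign vectors, and let $\Delta$ denote differences, with $\Delta\gamma>0$. If their $j$-th signs differ, then $\Delta\gamma\ge\frac43 4^{-j}\ge4\delta_j$. Since $\delta_j\le1/16$ and $|\Delta\lambda_\sigma|\le\frac94\Delta\gamma$, in every case

$$|\Delta\sigma_j|\le\frac{\Delta\gamma}{2\delta_j},\qquad|\Delta(\lambda_\sigma\sigma_j)|\le\frac{\Delta\gamma}{\delta_j}.$$

It follows that $|\Delta g_j^\pm-\delta_j^2\Delta\gamma|\le2\delta_j^3\Delta\gamma$ and

$$\Delta p_j^\pm\ge\delta_j\big(\tfrac12-2\delta_j^2-\delta_j^3\big)\Delta\gamma\ge\delta_j\Delta\gamma/4\ge\delta_d^2. \tag{12}$$

Thus $0<\Delta g_j^\pm\le\Delta p_j^\pm$. All $p_j^\pm$ lie in $(0,\frac1{16})$, so (11) holds here too.

A monotone version of McShane's formula [8] now extends the slopes to the line:

$$\psi(a)=\min\Big\{1,\ \inf_z\big[g(z)+\omega((a-z)_+)\big]\Big\}.$$

By (11), $\psi$ agrees with $g$ wherever $g$ was prescribed. It is non-decreasing, is bounded by one in absolute value, and has modulus $\omega$ by subadditivity. Also $\psi(-1)<0<\psi(1)$. For the signal label this holds because $g$ takes both signs, and for a driver because $|g+\frac12|<0.01$ and $\omega(\frac{15}{16})\ge\frac{15}{16}$.

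Let $L(\cdot,y)$ be the antiderivative of $\psi$ with minimum zero. Then $L(0,y)\le1$ and $o(a,y;t)\le\omega(t)$ for $t>0$, and (10) is the population solution at $\lambda_\sigma$.

We finish with Assouad's argument [12]. Let

$$\rho(\theta,\theta')=\sum_k\frac{h_k\tau_k}{d_k}\,\#\{j\in I_k:\theta_j\ne\theta'_j\},\qquad W=\sum_kh_k\tau_k .$$

At $\sigma=\theta$, the solutions (10) for $\theta$ and $\theta'$ are at distance at least $\rho(\theta,\theta')/3$. Given any estimated path $\tilde p_\lambda$, let $\tilde\theta$ index the population path closest to it in the maximum distance over the $\lambda_\sigma$. The triangle inequality gives

$$\rho(\tilde\theta,\theta)\le6\max_\sigma\|\tilde p_{\lambda_\sigma}-\hat p_{\lambda_\sigma}\|.$$

Changing one $\theta_j$ with $j\in I_k$ changes the conditional mean of $\varepsilon$ by $2\tau_k$, on an event of probability $1/(2d_k)$. These means lie in $[-\frac12,\frac12]$. Bounding the Kullback–Leibler divergence by the chi-square divergence, we find that the divergence between the two sample laws is at most

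$$\frac n{2d_k}\cdot\frac43(2\tau_k)^2=\frac8{27}.$$

By Pinsker's inequality, their total variation distance is below $1/2$. For uniformly random $\theta$, each $\tilde\theta_j$ is therefore wrong with probability at least $1/4$. So $E\rho\ge W/4$, and since $\rho\le W$, we have $P(\rho\ge W/8)\ge1/7$. Hence for some $\theta$,

$$P\Big(\max_\sigma\|\tilde p_{\lambda_\sigma}-\hat p_{\lambda_\sigma}\|\ge W/48\Big)\ge\frac17. \tag{13}$$

To compare $W$ with $J_n$, put $S=\sum_{j\le d}\omega(\delta_j^{10})/\sqrt j$. The block $I_k$ contributes at most $16h_k\sqrt{d_k}$ to $S$, so $W\ge S/(48\sqrt n)$.

Take $d$ as large as allowed, so that $56d\ge\ln n$ for $n\ge n_0$. We have $\delta_j^{10}\ge e^{-28j}$, and the terms of $S$ are non-increasing. Grouping the terms of (3) in runs of 28 therefore gives $J_n\le12+11S$. Finally $S\ge\delta_1^{10}$, so $J_n\le CS$. We have proved the following.

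**Theorem 3.1** *Let $\omega$ be a normalized concave modulus and let $n\ge n_0$. There are a space $H$ of dimension at most $\ln n$ and a loss on finitely many labels, with $\kappa=M=B=1$ and $o(a,y;t)\le\omega(t)$ for all $a,y$ and $t>0$, that have the following property. For every estimator $(\tilde p_\lambda)$ there is a distribution under which, with probability at least $1/7$,*

$$\sup_{3/4\le\lambda\le3/2}\|\tilde p_\lambda-\hat p_\lambda\|\ge c\,\frac{J_n(\omega)}{\sqrt n}.$$

By strong convexity, the risk bound of Theorem 2.2 is optimal as well. The two theorems together give a criterion.

**Corollary 3.1** *Let $\omega$ be a normalized concave modulus. Consider all problems with $\kappa=M=B=1$ whose loss derivative has modulus $\omega$. Then $\sup_{\lambda>0}\lambda\|\hat p_{n,\lambda}-\hat p_\lambda\|$ is $O(n^{-1/2})$ in probability, uniformly over these problems, if and only if*

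$$\int_0^\infty\omega(e^{-s^2})\,ds<\infty .$$

This is Fernique's condition for the continuity of a Gaussian process [2]. If $\omega(t)$ behaves like $\ln^{-a}(1/t)$ near zero, it holds exactly when $a>1/2$. At $a=1/2$ the factor is of order $\ln\ln n$.

## 4 Generalization performance

The loss in Theorem 3.1 was built for the purpose. We now transfer the construction to the two losses studied in [14].

### 4.1 Regression

Huber's loss equals $\frac12(a-y)^2$ for $|a-y|\le M$, and $M|a-y|-\frac12M^2$ otherwise. If $E|y|\le Y$, then (9) applies with $\beta=1$ and $B=MY$. Write the right-hand side of Theorem 2.2 as $\lambda r_\lambda^2/2$. Then $\|\hat p_\lambda\|\le\|\hat p_{n,\lambda}\|+r_\lambda$, which turns the bound on $F_\lambda$ into a bound on $R$.

For a lower bound, use Section 3 with $\omega(t)=1$ for all $t>0$. There is then a single block, with $h_1=1/8$, $t_1=t_*$ and $W=\sqrt{d/n}/24$. Each label has target locations $z_1<\dots<z_m$ in $(-\frac14,\frac14)$ and slopes $g_1\le\dots\le g_m$. For the signal label the targets are $\pm t_*$. By (12), consecutive targets are always at least $2t_*$ apart.

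Replace each label by a random real output $y$, supported on $\pm\frac12$ and the midpoints of consecutive targets, with $P(y<z_i)=(1+g_i)/2$. Whenever $|a-z_i|\le t_*/4$,

$$E\,\mathrm{sign}(a-y)=g_i\qquad\text{and}\qquad|a-y|\ge3t_*/4 .$$

So (10) is the solution at $\lambda_\sigma$ for the absolute loss. If $M\le t_*/2$, it is also the solution at $M\lambda_\sigma$ for Huber's loss. The law of $y$ given $x$ does not involve $\theta$, so (13) remains valid. We take the largest $d$ with $4^{22(d+1)}\le\min(n,1/M)$.

**Theorem 4.1** *Use Huber's loss.*

*(a) If $E|y|\le Y$, then with probability at least $1-\eta$, for all $\lambda>0$,*

$$\|\hat p_{n,\lambda}-\hat p_\lambda\|\le r_\lambda:=\frac{C\kappa M}{\lambda}\sqrt{\frac{\ln(e+\min(n,Y/M))+\ln(1/\eta)}n},$$

$$R(\hat p_{n,\lambda})\le R(\hat p_\lambda)+\lambda r_\lambda\|\hat p_{n,\lambda}\|+\lambda r_\lambda^2 .$$

*(b) If $\min(n,1/M)\ge n_0$, there is a space with $\kappa=1$ such that every estimator, for some distribution with $|y|\le1$, has with probability at least $1/7$*

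$$\sup_{3M/4\le\lambda\le3M/2}\ \frac\lambda M\,\|\tilde p_\lambda-\hat p_\lambda\|\ge c\sqrt{\frac{\ln\min(n,1/M)}n}.$$

Part (a) extends Theorem 3.1 of [14], up to the stated factor, to an arbitrary data-dependent $\lambda$. Part (b) shows that the ratio of the output scale to Huber's threshold must enter the bound, although it plays no role for fixed $\lambda$.

### 4.2 Binary classification

Let $y\in\{\pm1\}$. For both the logistic loss and the hinge loss $(1-ya)_+$ we can take $M=B=1$. For the logistic loss, (5) holds with $\omega(t)=t/4$, so $J_n\le2$ for every distribution. For the hinge loss it holds with

$$\omega(t)=\sup_{\lambda>0}P\big(|y\hat p_\lambda(x)-1|\le t\big)^{1/2}.$$

Thus $J_n$ is bounded if these probabilities are $O(\ln^{-1-\epsilon}(1/t))$ uniformly in $\lambda$, for some $\epsilon>0$. In all cases $J_n\le1+2\sqrt{\ln n}$.

To show that the latter order is attained, we embed absolute-loss regression into the support vector machine. Start from a regression distribution of pairs $(q,y')$ with $\|q\|\le1$ and $|y'|\le\frac12$. For $\lambda\in[\frac34,\frac32]$, let $w$ be its solution and $\alpha$ its subgradient from (4).

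Add one coordinate. With probability $3/4$, let $z=(0,\frac12)$. With probability $1/4$, draw $(q,y')$ and a fair sign $s$, and let $z=(sq,(1-sy')/2)$. The class label $y$ is an independent fair sign, and $q_x=yz$. Then $\|q_x\|\le5/4$.

We claim that the hinge solution at $\lambda/8$ is $p=(w,2)$. Condition (4) reads $(\lambda/8)p=E\chi z$. Here the weight $\chi$ must be 1 if $p\cdot z<1$ and 0 if $p\cdot z>1$, and may be anything in $[0,1]$ if $p\cdot z=1$.

Examples of the second kind have $p\cdot z=1+s(w\cdot q-y')$, so $\chi=(1-s\alpha)/2$ is admissible for them. Their contribution to $E\chi z$ is

$$\Big(-\tfrac18E\alpha q,\ \tfrac1{16}(1+E\alpha y')\Big).$$

The first component equals $\lambda w/8$. The second falls short of $\lambda/4$ by an amount in $[\frac3{32},\frac{11}{32}]$. The example $z=(0,\frac12)$ has margin exactly one and can supply any amount in $[0,\frac38]$, which proves the claim. Applying this embedding to the absolute-loss example of Section 4.1, with the largest $d$ such that $4^{22(d+1)}\le n$, transfers (13) to the hinge loss.

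The same idea gives one distribution that works for all $n$. For $i\ge1$, take the absolute-loss example with $d=4^i$ and $\tau_1=0$, so that no condition on $n$ is needed. Place these examples in orthogonal subspaces. Give the $i$-th one probability $2^{-i}$, and multiply its outputs by $2^{-i}$. The regression objective splits, and the $i$-th part of its solution is $2^{-i}$ times the original solution. Now apply the embedding.

Fix $i$, and consider its $2^d$ values $\lambda=\lambda_\sigma/8$. The $e_0$ coordinate of $\hat p_\lambda$ in the $i$-th part is zero. Only the signals of that part involve this coordinate, and their margins differ from one by at least $2^{-i}t_*$. By Theorem 2.2, with probability tending to one, they have the same weights under $\hat p_{n,\lambda}$ as under $\hat p_\lambda$.

The weight of a signal with index $j$ does not depend on $\varepsilon$. It switches between 0 and 1 with $\sigma_j$ when $y'=0$, which has conditional probability $1/8$. Otherwise it does not depend on $\sigma$. By the sample version of (4), the $e_0$ coordinate of $\lambda\hat p_{n,\lambda}$ therefore has the form $U+\sum_j\sigma_jV_j$. The $V_j$ are sample means of centered variables with disjoint supports and a common variance $c2^{-i}/d$.

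The maximum of $|U+\sum_j\sigma_jV_j|$ over $\sigma$ is at least $\sum_j|V_j|$. By the central limit theorem,

$$\sqrt n\sum_j|V_j|\ \Rightarrow\ \sqrt{c\,2^i}\cdot\frac1d\sum_{j=1}^d|N_j|,$$

with independent standard normal $N_j$. The right-hand side tends to infinity in probability as $i\to\infty$, and $i$ was arbitrary. This gives the last part of the following theorem.

**Theorem 4.2** *Use the hinge loss.*

*(a) For every distribution, with probability at least $1-\eta$, for all $\lambda>0$,*

$$\|\hat p_{n,\lambda}-\hat p_\lambda\|\le r_\lambda:=\frac{C\kappa}\lambda\sqrt{\frac{\ln(en/\eta)}n},$$

*and hence $P(y\hat p_{n,\lambda}(x)\le0)\le P(y\hat p_\lambda(x)\le\kappa r_\lambda)$.*

*(b) For $n\ge n_0$ there is a space of dimension at most $\ln n$, with $\kappa=5/4$, such that every estimator, for some distribution, has with probability at least $1/7$*

$$\sup_{3/32\le\lambda\le3/16}\|\tilde p_\lambda-\hat p_\lambda\|\ge c\sqrt{\frac{\ln n}n}.$$

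*(c) There are an infinite-dimensional space with $\kappa=5/4$ and a fixed distribution for which*

$$\sqrt n\sup_{3/32\le\lambda\le3/16}\|\hat p_{n,\lambda}-\hat p_\lambda\|\to\infty\quad\text{in probability.}$$

Part (a) is the rate one expects from a union bound, and part (b) shows that it cannot be improved, even when $\lambda$ varies by only a factor of two. For smooth losses, Hable [5] proved asymptotic normality when a data-dependent $\lambda$ approaches a positive constant sufficiently fast. Part (c) shows that the hinge path need not satisfy any $\sqrt n$ limit theorem in the supremum norm.

Uniform convergence of gradients over a ball is known to fail in a dimension-free form for non-smooth losses [3]. The lower bounds here concern the minimizers themselves, along a single curve.

## 5 Conclusion

We have determined, up to constants, the worst-case cost of making the convergence bound of [14] uniform in the regularization parameter. The cost is $J_n(\omega)$ for the class of losses with normalized concave modulus $\omega$, and the ordinary estimator (2) attains it. It is of order one for the logistic loss and $\sqrt{\ln n}$ for the hinge loss. For Huber's loss with small $M$ and outputs in $[-1,1]$, it is of order $\sqrt{\ln\min(n,1/M)}$. We do not claim that the modulus determines the cost for every individual loss, and the constants in our lower bounds are very small.
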